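# On the Convergence of Upside-Down Reinforcement Learning and Online Decision Transformers to Optimal Feedback in Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Upside-Down Reinforcement Learning and Online Decision Transformers relabel their own trajectories with the goals actually achieved and then imitate them. When several commands are trained together, the known near-optimality guarantees require transitions that are deterministic with high probability. This excludes continuous control with any amount of Gaussian noise.

We analyze the recursion with affine policies that see all past observations and actions. In every finite-horizon linear system with nondegenerate noise, of any size, the learned feedback converges globally to the minimum-variance feedback at rate $O(1/n)$. The system may be unstable, underactuated or partially observed. The result permits arbitrary command schedules and entropy regularization, and extends to replay and finite batches.

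For a fixed command distribution we compute the limiting goal error exactly. It is at most twice the optimum, and exactly twice the optimum when the commands are more spread out than the unavoidable noise. We also prove continuity at deterministic systems, uniformly over all iterations. An example shows that convergence to optimal feedback can fail when past actions are removed from the context.

## 1 Introduction

Upside-Down Reinforcement Learning (UDRL; Schmidhuber, 2019; Srivastava et al., 2019), Goal-Conditioned Supervised Learning (GCSL; Ghosh et al., 2021) and Online Decision Transformers (ODT; Zheng et al., 2022) share one training loop. The agent attempts some commands, replaces each command by the outcome it obtained, and fits its policy to the relabeled data. In a stochastic environment this loop mistakes luck for skill, and it can fail to find an optimal policy (Štrupl et al., 2022b; Paster et al., 2022; Eysenbach et al., 2022).

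These methods nevertheless perform well in continuous control. To explain this, Štrupl et al. (2025) studied episodic UDRL (eUDRL) on finite environments whose transition kernel is close to a deterministic one in total variation. A Gaussian kernel, however small its variance, is at maximal total variation distance from every deterministic kernel. Noise of this kind acts at every step and has to be counteracted by feedback.

This leads to two questions. *1)* Does hindsight relabeling learn the right feedback when noise is always present? *2)* How large is the error that remains, and is it small at all iterations when the noise is small?

We answer both for linear systems and affine policies with full context. In the Gaussian case these policies solve the supervised problem exactly. The achieved goal $y\in\mathbb R^d$ fluctuates because of environment noise. Let $\Omega_n$ be the covariance of this fluctuation under the $n$-th policy, and let $\Omega^*$ be the attainable covariance of least determinant. Our main theorem states that

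$$
0\le \log\frac{\det\Omega_n}{\det\Omega^*}\le\frac{\Delta}{n},
$$

however the commands are chosen. Here $\Delta$ is the squared distance from the initial to the optimal feedback, measured in units of the initial exploration.

Now fix the command distribution, and let $s_1,\dots,s_d$ be the eigenvalues of its covariance relative to $\Omega^*$. If the actions can move the goal in every direction, the optimal mean squared error in the metric of $\Omega^*$ is $d$. We prove that the error of the learned policy tends to

$$
d+\sum_j\min(s_j,1)\quad\text{with sampled actions},\qquad d+\sum_j\min(s_j,1/s_j)\quad\text{with mean actions}.
$$

Luck does no lasting harm to the feedback for the following reason. For each disturbance, consider the least amount of later noise that would cancel its effect on the goal. The optimal feedback minimizes all these amounts simultaneously, and one round of relabeling is a proximal step on each of them. Mixing trajectories from different commands, which causes the known failures, only weakens the proximal penalty.

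### 1.1 Outline

Section 2 defines the environments and the recursion. Section 3 characterizes the optimal feedback, and section 4 proves convergence to it. Section 5 determines the limiting error and proves continuity at deterministic environments. Section 6 treats finite batches. Section 7 discusses related work and section 8 concludes. Appendix A contains examples.

## 2 Background

For a positive semidefinite matrix $C$ we write

$$
|x|^2_{C^{-1}}=\sup_\xi\,(2\xi^\top x-\xi^\top C\xi).\tag{2.1}
$$

This equals $x^\top C^{-1}x$ when $C$ is invertible. It is jointly convex in $(x,C)$ and nonincreasing in $C$.

### 2.1 Linear Environments

**Definition 1 (Linear environment).** An episode is a sequence of real vectors $o_0,a_0,\dots,o_{N-1},a_{N-1},o_N$ with

$$
o_t=f_t(o_0,a_0,\dots,o_{t-1},a_{t-1})+\Lambda_tw_t,\qquad 0\le t\le N.
$$

The maps $f_t$ are affine and the matrices $\Lambda_t$ are invertible. The noise vectors $w_t$ have mean zero and identity covariance, and are independent of each other and of the agent's randomness. The last observation $y=o_N\in\mathbb R^d$ is the *achieved goal*. Earlier observations may have dimension zero.

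The definition covers observed systems $x_{t+1}=A_tx_t+B_ta_t+\text{noise}$ with nonsingular noise covariance and $y=\rho x_N$, where $\rho$ is linear and surjective. It also covers partially observed Gaussian systems with nondegenerate Kalman innovations, whose normalized innovations play the role of $w_t$. The learner knows neither $f_t$ nor $\Lambda_t$.

For the analysis we use the coordinates

$$
v=(w_0,a_0,\dots,w_{N-1},a_{N-1},w_N)\in\mathbb R^p .
$$

The observed history at time $t$ is an invertible affine function of $h_t=(w_0,a_0,\dots,w_t)$. Affine regressions on the two therefore give the same policy.

We write $v=(a,w)$ for the stacked actions and noises. After a translation of the goal space,

$$
y=y(v)=Ha+Fw,
$$

where the last block of $F$ is $\Lambda_N$. The environment is *goal-controllable* if $H$ is surjective.

A matrix $M$ mapping noises to actions is *causal* if each action depends only on noises that precede it. For such a matrix put

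$$
D(M)=HM+F,\qquad \Omega(M)=D(M)D(M)^\top\succeq\Lambda_N\Lambda_N^\top .
$$

### 2.2 Trajectory Distributions and Policies

**Definition 2 (Admissible distribution).** A distribution $P$ of $v$ is *admissible* if it has a finite, positive definite covariance $C$, and each $w_t$ has mean zero, has identity covariance and is uncorrelated with all earlier coordinates.

Every policy with square-integrable actions satisfies the conditions on $w_t$. Positive definiteness corresponds to the condition $\pi_0>0$ in finite environments.

Let $\bar v=(\bar a,0)$ be the mean of an admissible $P$. The matrix $M=\operatorname{Cov}(a,w)$ is causal. The residual $a-\bar a-Mw$ is uncorrelated with $w$ and has a covariance $Z\succ0$. We call $(\bar a,M,Z)$ the *parameters* of $P$. They give

$$
\operatorname{Cov}(y,w)=D(M),\qquad \operatorname{Cov}(y)=\Omega(M)+HZH^\top.\tag{2.2}
$$

For $\tau\in\{0,1\}$ define

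$$
\mathcal Q_P(\tau,v)=|v-\tau\bar v|^2_{C^{-1}}=|w|^2+\mathcal E_P(\tau,v),\qquad \mathcal E_P(\tau,v)=|a-\tau\bar a-Mw|^2_{Z^{-1}}.\tag{2.3}
$$

We use $\tau=1$ for trajectories and $\tau=0$ for differences of trajectories.

An *affine policy* $\pi$ responds to a command $g$ with

$$
a_t=k_t+\Theta_th_t+L_tg+\varepsilon_t ,
$$

where the $\varepsilon_t\sim\mathcal N(0,R_t)$ are independent and $R_t\succ0$. Solving these triangular equations gives $a=k+Mw+Lg+\varepsilon$, with $M$ causal and $R=\operatorname{Cov}(\varepsilon)\succ0$. The same change of variables gives

$$
\mathcal E_\pi(\tau,v\mid g):=\sum_t|a_t-\tau k_t-\Theta_th_t-L_tg|^2_{R_t^{-1}}=|a-\tau k-Mw-Lg|^2_{R^{-1}}.\tag{2.4}
$$

The goal error splits into a bias, a response to environment noise, and exploration:

$$
y-g=b(g)+D(M)w+H\varepsilon,\qquad b(g)=H(k+Lg)-g.
$$

Acting with *mean actions* means setting $\varepsilon=0$.

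### 2.3 The Recursion and Its Relation to eUDRL and ODT

A policy is *fitted* to a distribution if $(k_t,\Theta_t,L_t)$ are the least-squares coefficients of $a_t$ on $(1,h_t,y)$, and $R_t$ is at least the residual covariance of this regression. Only the mean and covariance of the distribution matter.

**Definition 3 (The recursion).** Start with an admissible buffer $\bar P_0=P_0$. For $n\ge1$:

1. Fit $\pi_n$ to $\bar P_{n-1}$.
2. Run $\pi_n$ with a command $G$ that has mean $m_n$ and covariance $\Sigma_n\succeq0$ and is independent of all noise. Let $P_n$ be the resulting distribution of $v$.
3. Set $\bar P_n=(1-\alpha_n)\bar P_{n-1}+\alpha_nP_n$, where $\alpha_n\in(0,1]$.

The recursion is *plain* if $\alpha_n\equiv1$, the command distribution is fixed, and each $R_t$ equals the residual covariance. We write $M_n,D_n,\Omega_n,b_n$ for the quantities belonging to $\pi_n$. For $n=0$, the first three refer to $P_0$.

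If the noise, the commands and $P_0$ are Gaussian, then all distributions in the plain recursion are Gaussian. In that case $\pi_{n+1}(\cdot\mid h_t,g)$ is exactly the conditional distribution $P_n(a_t\in\cdot\mid h_t,y=g)$. This is the eUDRL recursion on trailing segments of Štrupl et al. (2025), with the history as the state.

It is also the idealized ODT recursion whose context contains all past observations and actions, as the token sequence of Chen et al. (2021) does. If $y$ is the return and past rewards are observed, conditioning on the return-to-go is equivalent to conditioning on $y$.

The remaining freedom in Definition 3 models practical implementations. The initial buffer may be offline data from a nonlinear policy, the weights $\alpha_n$ describe replay, and the commands may be adapted during training. An entropy bonus with weight $\beta\in[0,1)$ leaves the regression coefficients unchanged and multiplies $R_t$ by $1/(1-\beta)$, so it is covered too.

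## 3 The Optimal Feedback

With Gaussian noise, an unbiased affine policy using mean actions hits its command with probability density $(2\pi)^{-d/2}(\det\Omega)^{-1/2}$. Minimizing $\det\Omega$ is thus the continuous counterpart of maximizing the goal-reaching objective. For $d=1$ it is minimum-variance control (Åström, 1970).

Number the scalar coordinates $v^{(1)},\dots,v^{(p)}$ in temporal order. Let $\mathcal I$ be the set of indices belonging to $w_0,\dots,w_{N-1}$. For $i\in\mathcal I$ put

$$
\mathcal V_i=\{v:\ v^{(j)}=0\text{ for }j<i,\quad v^{(i)}=1,\quad y(v)=0\}.
$$

Its points describe the ways in which later actions and later noise can cancel a unit disturbance at coordinate $i$. Define

$$
\ell_i^*=\min\{|w|^2: v\in\mathcal V_i\},\qquad \ell_i(M)=\min\{|w|^2: v\in\mathcal V_i,\ a=Mw\}.
$$

Both constraint sets are nonempty for causal $M$, because $\Lambda_N$ is invertible. Denote the minimizing noise vectors, which are unique, by $c_i^*$ and $c_i(M)$. If $c$ is the noise part of any point of $\mathcal V_i$, Pythagoras' theorem gives

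$$
|c-c_i^*|^2=|c|^2-\ell_i^*.\tag{3.1}
$$

**Lemma 4 (Optimal feedback).**

1. For causal $M$, $\det\Omega(M)=(\det\Lambda_N)^2\prod_{i\in\mathcal I}\ell_i(M)$.
2. The function $\det\Omega$ has a causal minimizer, and every minimizer $M^*$ satisfies $c_i(M^*)=c_i^*$ for all $i$. The vectors $c_i^*$ are pairwise orthogonal.
3. All minimizers have the same $D^*=D(M^*)$ and $\Omega^*=\Omega(M^*)$. If $\det\Omega(M_n)\to\det\Omega^*$, then $D(M_n)\to D^*$.
4. Under any policy with square-integrable actions, affine or not, and for any $g$,
$$
\det\mathbb E[(y-g)(y-g)^\top]\ge\det\Omega^*,\qquad \mathbb E|y-g|^2_{(\Omega^*)^{-1}}\ge d .
$$
Both bounds are attained if $g$ lies in the range of $H$.

*Proof.* 1. Let $D^{(i)}$ be the column of $D(M)$ belonging to coordinate $i$. Put $\Omega_{>i}=\sum_{j>i}D^{(j)}D^{(j)\top}\succ0$, where $j$ runs over noise coordinates. By causality, $Mw$ vanishes before $i$ whenever $w$ does. Hence $\ell_i(M)-1$ is the least squared norm of a solution of $\sum_{j>i}D^{(j)}v^{(j)}=-D^{(i)}$. Thus

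$$
\ell_i(M)=1+|D^{(i)}|^2_{\Omega_{>i}^{-1}}=\frac{\det(\Omega_{>i}+D^{(i)}D^{(i)\top})}{\det\Omega_{>i}},
$$

and the product telescopes.

2. Choose $a_i^*$ with $(a_i^*,c_i^*)\in\mathcal V_i$. The vectors $c_i^*$, followed by the unit vectors of the block $w_N$, are the columns of a unit lower triangular matrix $W^*$. Define $M$ by $Mc_i^*=a_i^*$ and by $M=0$ on the block $w_N$.

Column $i$ of $M$ is a combination of the $a_j^*$ with $j\ge i$, so $M$ is causal. It attains every $\ell_i^*$. By point 1 it minimizes $\det\Omega$, and every other minimizer must also attain every $\ell_i^*$.

For $j>i$, adding a multiple of $(a_j^*,c_j^*)$ preserves $\mathcal V_i$. Minimality of $c_i^*$ therefore gives $c_i^*\perp c_j^*$.

3. Form $W(M)$ from the $c_i(M)$ in the same way as $W^*$. Then $D(M)=[\,0\ \ \Lambda_N\,]\,W(M)^{-1}$. By point 1 and (3.1), $\det\Omega(M_n)\to\det\Omega^*$ implies $W(M_n)\to W^*$. Both claims follow.

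4. The decomposition (2.2) holds for any such policy, with $Z\succeq0$. So the error matrix dominates $\Omega(M)$ for a causal $M$, which proves the first bound. The second follows from the first by the inequality of arithmetic and geometric means. If $Ha_g=g$, the policy $a=a_g+M^*w$ attains both. ∎

## 4 Convergence to Optimal Feedback for Arbitrary Commands

### 4.1 Preliminary Lemmata

There is one lemma for each step of the recursion. By a *target* we mean a triple $(\tau,g,\mathcal V)$ of one of the two forms

$$
(0,\,0,\,\mathcal V_i)\qquad\text{or}\qquad(1,\,g,\,\{v:y(v)=g\}).
$$

The first lemma does not assume admissibility. This will let us apply it to empirical moments in section 6.

**Lemma 5 (Relabeling).** Let $\pi$ be fitted to a mean $\bar v$ and a covariance $C\succ0$, and let $\mathcal Q(\tau,v)=|v-\tau\bar v|^2_{C^{-1}}$. Given a target, let $q$ be the minimum of $\mathcal Q(\tau,\cdot)$ on $\mathcal V$ and let $\hat v=(\hat a,\hat w)$ be the minimizer. Then

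$$
\mathcal E_\pi(\tau,v\mid g)\le\mathcal Q(\tau,v)-q\qquad\text{for all }v\in\mathcal V.\tag{4.1}
$$

Moreover, for targets of the first and second form respectively, the feedback $M$ and bias $b$ of $\pi$ satisfy

$$
\ell_i(M)\le|\hat w|^2,\qquad |b(g)|^2_{\Omega(M)^{-1}}\le|\hat w|^2.\tag{4.2}
$$

*Proof.* Since $\Lambda_N$ is invertible, we may use the variables $y,w_0,a_0,\dots,w_{N-1},a_{N-1}$, in this order. Treat $y$, each scalar noise coordinate, and each action vector as one variable.

The block Cholesky factorization writes $\mathcal Q(\tau,v)$ as a sum of nonnegative terms, one per variable. Each term is the squared residual of the regression of that variable on all preceding ones. The intercept is multiplied by $\tau$, and the residual is normalized by its covariance. In particular, the term of $a_t$ is at least the $t$-th summand in (2.4) with $g=y(v)$.

The set $\mathcal V$ fixes an initial segment of these variables and leaves the others free. The terms of the fixed variables are constant on $\mathcal V$. Those of the free variables can be made zero one after another. Hence $\mathcal Q-q$ is the sum of the terms of the free variables.

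Fixed actions occur only for $\mathcal V_i$. Their terms vanish, because $\tau$, $y$ and all coordinates before $i$ are zero. This proves (4.1).

Setting $v=\hat v$ in (4.1) gives

$$
\hat a=\tau k+M\hat w+Lg.\tag{4.3}
$$

For a target of the first form, $\hat v$ is therefore feasible in the definition of $\ell_i(M)$. For a target of the second form, $y(\hat v)=g$ gives $b(g)=-D(M)\hat w$. The bound follows because $D^\top(DD^\top)^{-1}D$ is an orthogonal projection. ∎

**Lemma 6 (Mixing commands).** Let $P$ be generated by an affine policy $\pi$ with commands of mean $m$ and covariance $\Sigma$. Then $P$ is admissible with parameters $(k+Lm,\ M,\ R+L\Sigma L^\top)$, and for all $\tau,v,g$,

$$
\mathcal E_P(\tau,v)\le\mathcal E_\pi(\tau,v\mid g)+|g-\tau m|^2_{\Sigma^{-1}} .
$$

*Proof.* The parameters are read off from $a=k+Mw+LG+\varepsilon$. Put $x=a-\tau k-Mw-Lg$ and $x'=g-\tau m$. Then $a-\tau\bar a-Mw=x+Lx'$. For every $\xi$, (2.1) gives

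$$
2\xi^\top(x+Lx')-\xi^\top(R+L\Sigma L^\top)\xi\le|x|^2_{R^{-1}}+|x'|^2_{\Sigma^{-1}} .
$$

Take the supremum over $\xi$. ∎

For targets of the first form the last term in Lemma 6 is zero. This is why the commands do not enter the bound on the feedback.

**Lemma 7 (Replay).** If $P$ and $P'$ are admissible, then so is $P''=(1-\alpha)P+\alpha P'$, and

$$
\mathcal Q_{P''}\big(\tau,(1-\alpha)v+\alpha v'\big)\le(1-\alpha)\mathcal Q_P(\tau,v)+\alpha\mathcal Q_{P'}(\tau,v').
$$

Consequently $\mathcal E_P(\tau,v)$ and $\min_{\mathcal V}\mathcal Q_P(\tau,\cdot)$ are convex in $P$.

*Proof.* The conditions on the noise are preserved by mixing. The mean of $P''$ is the average of the two means, and its covariance dominates the average of the two covariances. The inequality now follows from (2.1). For the consequences, take first $v=v'$, and then take $v,v'$ to be the two minimizers. ∎

### 4.2 The Main Theorem

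**Theorem 8 (Convergence to optimal feedback).** Consider any instance of the recursion in any linear environment. Let $(\bar a_0,M_0,Z_0)$ be the parameters of $P_0$, let $M^*$ be any minimizer of $\det\Omega$, and put

$$
\Delta=\operatorname{tr}\big[(M^*-M_0)^\top Z_0^{-1}(M^*-M_0)\big],\qquad T_n=1+\sum_{k=1}^{n-1}\alpha_k .
$$

1. For all $n\ge1$,
$$
0\le\log\frac{\det\Omega_n}{\det\Omega^*}\le\frac{\Delta}{T_n}.
$$
If $\sum_n\alpha_n=\infty$, then $D_n\to D^*$. If $\alpha_n\equiv1$, then $T_n=n$ and $\det\Omega_n$ is nonincreasing.

2. For $g$ in the range of $H$, let $\Delta_g=\min\{|a-\bar a_0|^2_{Z_0^{-1}}:Ha=g\}$. Then
$$
\sum_{k=1}^n\alpha_k|b_k(g)|^2_{\Omega_k^{-1}}\le\Delta_g+\sum_{k=1}^n\alpha_k|g-m_k|^2_{\Sigma_k^{-1}} .
$$

Since $D_n=HM_n+F$, point 1 asserts convergence of the feedback modulo changes of action that do not affect the goal. This parallels the convergence relative to optimal actions used by Štrupl et al. (2025).

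*Proof.* 1. Fix $i\in\mathcal I$ and let $v^*=(M^*c_i^*,c_i^*)$. This point lies in $\mathcal V_i$ by Lemma 4. Write

$$
\ell_n=\ell_i(M_n),\qquad q_n=\min_{\mathcal V_i}\mathcal Q_{\bar P_n}(0,\cdot),\qquad e_n=\mathcal E_{\bar P_n}(0,v^*).
$$

*Monotonicity.* By (2.3), the minimizer defining $q_n$ satisfies $|\hat w|^2\le q_n$. So (4.2) gives $\ell_{n+1}\le q_n$. Also, $\mathcal E_{P_{n+1}}(0,v)=0$ whenever $a=M_{n+1}w$. Therefore

$$
\min_{\mathcal V_i}\mathcal Q_{P_{n+1}}(0,\cdot)\le\ell_{n+1}\le q_n.\tag{4.4}
$$

Lemma 7 now gives $q_{n+1}\le q_n$. If $\alpha_n\equiv1$, (4.4) reads $q_{n+1}\le\ell_{n+1}\le q_n$. In that case $\ell_n$ is nonincreasing for every $i$, and hence so is $\det\Omega_n$.

*Progress towards $v^*$.* Lemmas 6 and 5 give

$$
\mathcal E_{P_{n+1}}(0,v^*)\le\mathcal E_{\pi_{n+1}}(0,v^*\mid0)\le\mathcal Q_{\bar P_n}(0,v^*)-q_n=e_n-(q_n-\ell_i^*).
$$

In particular $q_n-\ell_i^*\le e_n$. By Lemma 7,

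$$
e_{n+1}\le e_n-\alpha_{n+1}(q_n-\ell_i^*).\tag{4.5}
$$

Summing (4.5) and using that $q_n$ is nonincreasing, we obtain

$$
e_0\ge e_{n-1}+\sum_{k=1}^{n-1}\alpha_k(q_{k-1}-\ell_i^*)\ge T_n(q_{n-1}-\ell_i^*)\ge T_n(\ell_n-\ell_i^*).
$$

*Summation over disturbances.* Lemma 4 and $\log x\le x-1$ yield

$$
\log\frac{\det\Omega_n}{\det\Omega^*}=\sum_{i\in\mathcal I}\log\frac{\ell_i(M_n)}{\ell_i^*}\le\frac1{T_n}\sum_{i\in\mathcal I}\frac{|(M^*-M_0)c_i^*|^2_{Z_0^{-1}}}{|c_i^*|^2}\le\frac\Delta{T_n}.\tag{4.6}
$$

The last step uses the orthogonality of the $c_i^*$. Convergence of $D_n$ follows from Lemma 4, point 3.

2. Use the target $(1,g,\{y=g\})$. If $\bar y_n$ and $Y_n$ are the mean and covariance of $y$ under $\bar P_n$, the minimum of $\mathcal Q_{\bar P_n}(1,\cdot)$ on this target is $|g-\bar y_n|^2_{Y_n^{-1}}$. By (4.2) and (2.3),

$$
|b_{n+1}(g)|^2_{\Omega_{n+1}^{-1}}\le|g-\bar y_n|^2_{Y_n^{-1}}.\tag{4.7}
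$$

Let $a_g$ attain $\Delta_g$, and now put $e_n=\mathcal E_{\bar P_n}(1,(a_g,0))$. The noise part of this point is zero, so the three lemmas give

$$
e_{n+1}\le e_n+\alpha_{n+1}\big(|g-m_{n+1}|^2_{\Sigma_{n+1}^{-1}}-|g-\bar y_n|^2_{Y_n^{-1}}\big).
$$

Since $e_0=\Delta_g$ and $e_n\ge0$,

$$
\sum_{k=1}^n\alpha_k|g-\bar y_{k-1}|^2_{Y_{k-1}^{-1}}\le\Delta_g+\sum_{k=1}^n\alpha_k|g-m_k|^2_{\Sigma_k^{-1}}.\tag{4.8}
$$

Combining (4.7) and (4.8) finishes the proof. ∎

**Remark 9 (Quadratic costs).** Suppose that a vector $z$ of weighted states and actions is observed at the end of each episode. Use as the goal $z$ plus independent noise of covariance $\vartheta I$. Then $\Omega=\vartheta I+\Omega^z$, where $\operatorname{tr}\Omega^z$ is the part of the cost $\mathbb E|z|^2$ caused by disturbances. Let $J^*$ be its minimum over causal feedback. Since $1+\operatorname{tr}X\le\det(I+X)\le e^{\operatorname{tr}X}$ for $X\succeq0$, Theorem 8 with $\sum\alpha_n=\infty$ gives

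$$
\lim_n\operatorname{tr}\Omega_n^z\le\vartheta(e^{J^*/\vartheta}-1).
$$

The right side tends to $J^*$ as $\vartheta\to\infty$. The learned feedback can therefore be made arbitrarily close to optimal for the usual linear-quadratic cost.

## 5 The Goal Error as the Number of Iterations Approaches Infinity

Throughout this section the recursion is plain and the environment is goal-controllable. The commands have mean $m$ and covariance $\Sigma$. As above, $\bar y_n$ and $Y_n$ are the mean and covariance of $y$ under $P_n$.

### 5.1 Preliminary Lemmata

**Lemma 10 (Error representation).** Let $X_n=D_{n+1}D_n^\top$. Under $\pi_{n+1}$,

$$
y-G=-X_nY_n^{-1}(G-\bar y_n)+\zeta_n,
$$

where $\zeta_n$ is centered, is independent of $G$, and has covariance $2\Omega_{n+1}-X_nY_n^{-1}X_n^\top$. The first term is the bias $b_{n+1}(G)$.

*Proof.* Draw $\tilde v=(\tilde a,\tilde w)$ from the Gaussian distribution with the moments of $P_n$, conditioned on $y=G$. The residuals of the regressions defining $\pi_{n+1}$, evaluated at $\tilde v$, are independent of each other and of $G$. They have distributions $\mathcal N(0,R_t)$.

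We may therefore use them as the exploration noise in a run of $\pi_{n+1}$ with fresh environment noise $w$. In this run $a-\tilde a=M_{n+1}(w-\tilde w)$, so

$$
y-G=D_{n+1}(w-\tilde w).
$$

By (2.2), given $G$ the vector $\tilde w$ is Gaussian with mean $D_n^\top Y_n^{-1}(G-\bar y_n)$ and covariance $I-D_n^\top Y_n^{-1}D_n$. The claim follows. ∎

The policy plans for an imagined noise $\tilde w$ and meets an independent noise $w$. This is the origin of the factor two.

Define

$$
\Phi_\Omega(Y)=(I-\Omega Y^{-1})\Sigma(I-\Omega Y^{-1})^\top+2\Omega-\Omega Y^{-1}\Omega,\qquad \mathcal L(Y)=\log\det Y+\operatorname{tr}(Y^{-1}\Sigma).
$$

The map $\Phi_\Omega$ is the expectation-maximization step for Gaussian deconvolution. The next lemma is its usual descent property (Dempster et al., 1977).

**Lemma 11 (Descent).** If $Y\succeq\Omega\succ0$, then $\Phi_\Omega(Y)\succeq\Omega$ and $\mathcal L(\Phi_\Omega(Y))\le\mathcal L(Y)$. Equality holds only if $\Phi_\Omega(Y)=Y$.

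*Proof.* Change coordinates so that $\Omega=I$, and put $B=I-Y^{-1}$. Let $z\sim\nu=\mathcal N(0,Y-I)$, and let $y$ be $z$ plus standard Gaussian noise. Then $z\mid y\sim\mathcal N(By,B)$.

Averaging this conditional distribution over $y\sim\mathcal N(0,\Sigma)$ gives $\nu'=\mathcal N(0,B\Sigma B+B)$, and $B\Sigma B+B=\Phi_I(Y)-I$. The measures $\nu$ and $\nu'$ have the same support, so $f=d\nu'/d\nu$ exists and is positive.

The ratio of the densities of $\mathcal N(0,\Phi_I(Y))$ and $\mathcal N(0,Y)$ at $y$ is $\mathbb E[f(z)\mid y]$. Take logarithms, apply Jensen's inequality, and average over $y\sim\mathcal N(0,\Sigma)$. This gives $\mathcal L(Y)-\mathcal L(\Phi_I(Y))\ge2\,\mathrm{KL}(\nu'\|\nu)$. ∎

### 5.2 The Main Theorem

**Theorem 12 (Limiting goal error).** Choose goal coordinates in which $\Omega^*=I$ and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$, with $s_1\ge\dots\ge s_d\ge0$. For every admissible $P_0$:

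1. $\bar y_n\to m$ and $Y_n\to Y^*:=\operatorname{diag}(\max(s_j,1))$.
2. Under $\pi_n$, $\ \mathbb E[(y-G)(y-G)^\top]\to\operatorname{diag}(1+\min(s_j,1))$.
3. If $\pi_n$ is evaluated with mean actions, the limit is $\operatorname{diag}(1+\min(s_j,1/s_j))$, where $1/0=\infty$.

The optimal error matrix in these coordinates is $I$. For $\Sigma\succeq\Omega^*$, point 2 says that the error matrix tends to exactly $2\Omega^*$.

The difficulty in the proof is that $\Phi_I$ can have a continuum of spurious fixed points. We exclude them using (4.8).

*Proof.* By Theorem 8, $D_n\to D^*$, so $X_n\to I$ and $\Omega_n\to I$. Points 2 and 3 thus follow from point 1 and Lemma 10. Their limits are $(Y^*)^{-1}\Sigma(Y^*)^{-1}+2I-(Y^*)^{-1}$ and $(Y^*)^{-1}\Sigma(Y^*)^{-1}+I$. It remains to prove point 1.

*Compactness and convergence of the mean.* We have $Y_n\succeq\Omega_n\succeq\Lambda_N\Lambda_N^\top$, so $Y_n^{-1}$ is bounded. Lemma 10 then shows that $Y_n$ is bounded. It also shows that

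$$
Y_{n+1}=\Phi_{\Omega_n}(Y_n)+O(\delta_n),\qquad\delta_n=\|D_{n+1}-D_n\|.\tag{5.1}
$$

Every accumulation point of $(Y_n)$ satisfies $Y\succeq I$. Taking $g=m$ in (4.8) shows that $\sum_n|m-\bar y_n|^2_{Y_n^{-1}}<\infty$. Hence $\bar y_n\to m$.

*Convergence along most iterations.* Let $\eta$ be a weak limit point of the empirical distributions of $Y_0,\dots,Y_{n-1}$. It is supported on $\{Y\succeq I\}$. By (5.1), $Y_{n+1}=\Phi_I(Y_n)+o(1)$, so telescoping gives

$$
\int\big(\mathcal L(Y)-\mathcal L(\Phi_I(Y))\big)\,d\eta=0.
$$

By Lemma 11, $\eta$ is supported on fixed points of $\Phi_I$.

Let $r$ be the number of indices with $s_j>1$, and write $B=I-Y^{-1}\succeq0$. For each $j\le r$, apply (4.8) with $g-m$ equal to the $j$-th unit vector. Since $\bar y_n\to m$, this gives $\int(Y^{-1})_{jj}\,d\eta\le1/s_j$. Thus

$$
\int\sum_{j\le r}B_{jj}\,d\eta\ge\sum_{j\le r}(1-1/s_j).\tag{5.2}
$$

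On the other hand, $\Phi_I(Y)-Y=B(\Sigma-Y)B$. At a fixed point we therefore have $Y=\Pi\Sigma\Pi+I-\Pi$, where $\Pi$ is the orthogonal projection onto the range of $B$.

The eigenvalues of $Y$ that exceed $1$ are thus those of a compression of $\Sigma$. By Cauchy interlacing, the $j$-th largest of them is at most $s_j$. Hence $\operatorname{rank}B\le r$ and

$$
\sum_{j\le r}B_{jj}\le\operatorname{tr}B\le\sum_{j\le r}(1-1/s_j).
$$

Equality throughout forces $\operatorname{rank}B=r$ and $B_{jj}=0$ for $j>r$. Then $\Pi$ projects onto the first $r$ coordinates, and $Y=Y^*$.

Comparison with (5.2) shows that every limit point $\eta$ is the point mass at $Y^*$. In particular, there are indices $k_n\in[n/2,n]$ with $Y_{k_n}\to Y^*$.

*Bounding the movement of the feedback.* Fix $i\in\mathcal I$ and use the notation of the proof of Theorem 8, point 1. Let $\hat w_{i,n}$ be the noise part of the minimizer defining $q_n$, and let $Z_n$ be the third parameter of $P_n$. By (4.2)–(4.4) and $HZ_nH^\top\preceq Y_n$,

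$$
\ell_n\ge q_n=|\hat w_{i,n}|^2+|(M_{n+1}-M_n)\hat w_{i,n}|^2_{Z_n^{-1}}\ge\ell_{n+1}+|(D_{n+1}-D_n)\hat w_{i,n}|^2_{Y_n^{-1}} .
$$

Since $q_n\to\ell_i^*$, (3.1) gives $\hat w_{i,n}\to c_i^*$. The $c_i^*$ form a basis together with the unit vectors of the block $w_N$, on which $D_{n+1}-D_n$ vanishes. As $Y_n$ is bounded, it follows that

$$
\delta_n^2=O\Big(\sum_{i\in\mathcal I}\big(\ell_i(M_n)-\ell_i(M_{n+1})\big)\Big).
$$

By (4.4) and (4.5), for each $i$,

$$
\sum_{n\ge1}n(\ell_n-\ell_{n+1})=\sum_{n\ge1}(\ell_n-\ell_i^*)\le e_0.
$$

Therefore $\sum_nn\delta_n^2<\infty$. The Cauchy–Schwarz inequality gives $\sum_{n/2\le k\le n}\delta_k\to0$.

*Convergence along all iterations.* Equation (5.1) and Lemma 11 give $\mathcal L(Y_{k+1})\le\mathcal L(Y_k)+O(\delta_k)$. Summing from $k_n$ to $n-1$ yields $\limsup_n\mathcal L(Y_n)\le\mathcal L(Y^*)$.

It now suffices to show that $Y^*$ is the unique minimizer of $\mathcal L$ on $\{Y\succeq I\}$. As a function of $Y^{-1}$, $\mathcal L$ is strictly convex with gradient $\Sigma-Y$. For $Y\succeq I$,

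$$
\operatorname{tr}\big[(\Sigma-Y^*)(Y^{-1}-(Y^*)^{-1})\big]=\sum_{j>r}(1-s_j)\big(1-(Y^{-1})_{jj}\big)\ge0 .
$$

This is the first-order optimality condition at $Y^*$. ∎

### 5.3 Continuity at Deterministic Environments

Multiply $\Lambda_1,\dots,\Lambda_N$ by $\sigma\in(0,1]$. As $\sigma\to0$ the transitions become deterministic, while the initial observation stays random.

**Corollary 13 (Stability, uniformly over iterations).** Let $\Sigma\succ0$, and let $P_0$ be generated by an affine policy whose dependence on the observed history is the same for all $\sigma$. There are $\sigma_0>0$ and $C<\infty$ such that

$$
\sup_{n\ge1}\ \mathbb E_{\pi_n}|y-G|^2\le C\sigma^2\qquad\text{for all }\sigma\le\sigma_0 .
$$

*Proof.* Let $J_\sigma=\operatorname{diag}(I,\sigma I)$, where the first block belongs to $w_0$. The scaling replaces $F$ and $M_0$ by $FJ_\sigma$ and $M_0J_\sigma$. It leaves $H$, $\bar a_0$ and $Z_0$ unchanged.

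Let $M^*,D^*,\Omega^*$ refer to $\sigma=1$. The $w_0$-columns of $D^*$ vanish, since $H$ is surjective and every action follows $w_0$. Moreover $DJ_\sigma^2D^\top\succeq\sigma^2DD^\top$ for every $D$. Hence $M^*J_\sigma$ is optimal at level $\sigma$, with covariance $\sigma^2\Omega^*$, and $\Delta$ is bounded uniformly in $\sigma$.

Theorem 8 and $\Omega_n\succeq\sigma^2\Lambda_N\Lambda_N^\top$ now give $\|\Omega_n\|\le C_1\sigma^2$ for all $n\ge1$. Put $\chi_n=\mathbb E|G-\bar y_n|^2_{Y_n^{-1}}$. Lemma 10 and (4.7) yield

$$
\mathbb E_{\pi_{n+1}}|y-G|^2\le C_1\sigma^2(2d+\chi_n).
$$

Since $Y_0\succeq HZ_0H^\top\succ0$, we have $\chi_0\le C_2$ for some $C_2\ge4d+1$ independent of $\sigma$.

Let $\lambda$ be the least eigenvalue of $\Sigma$. If the error of $\pi_n$ is at most $\lambda/4$, the triangle inequality for standard deviations gives $Y_n\succeq\Sigma/4$. Also $|\bar y_n-m|^2\le\lambda/4$, so $\chi_n\le4d+1$. Induction proves the claim with $C=C_1(2d+C_2)$ and any $\sigma_0\le1$ such that $C\sigma_0^2\le\lambda/4$. ∎

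## 6 Recursion with Finite Batches

Assume now that the noise, the commands and $P_0$ are Gaussian, and that $\alpha_n\equiv1$. In each iteration draw $K\ge p+3$ independent trajectories from $P_n$. Obtain $\pi_{n+1}$ by ordinary least squares, and let $R_t$ be the residual sum-of-squares matrix divided by $K-p-2$. The command distributions may depend on earlier batches. Put

$$
\theta=\frac p{K-2},\qquad\kappa=\frac{1+\theta}{1-\theta}=1+\frac{2p}{K-p-2}.
$$

We use two standard facts (Muirhead, 1982, Chapter 3). For $K\ge r+3$ independent samples from $\mathcal N(0,I_r)$, the sample mean is independent of the centered sum-of-squares matrix $S$. Furthermore, $\mathbb ES^{-1}=I/(K-r-2)$.

**Lemma 14 (Sampling errors).** Let $\mathcal Q=\mathcal Q_P$ for a Gaussian admissible $P$. Form $\hat{\mathcal Q}$ in the same way from the sample mean and the centered sum-of-squares matrix divided by $K-p-2$. For a target, let $q$ and $\hat q$ be the minima of $\mathcal Q$ and $\hat{\mathcal Q}$, and let $\hat v$ minimize $\hat{\mathcal Q}$. Then

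$$
\mathbb E\hat{\mathcal Q}(\tau,v)=\mathcal Q(\tau,v)+\frac{\tau p}K,\qquad\mathbb E\hat q\ge(1-\theta)q,\qquad\mathbb E\mathcal Q(\tau,\hat v)\le(1+\theta)q+\tau\theta .
$$

*Proof.* Order the variables as in Lemma 5, and whiten $v-\tau\bar v$ by a lower triangular matrix. In the new coordinates $x=(x',x'')$ the samples are standard Gaussian, and the target fixes the first $r$ coordinates $x'$. With sample mean $\bar x$,

$$
\mathcal Q=|x|^2,\quad q=|x'|^2,\quad\hat{\mathcal Q}=(K-p-2)|x-\tau\bar x|^2_{S^{-1}},\quad\hat q=(K-p-2)|x'-\tau\bar x'|^2_{S_{11}^{-1}} .
$$

The two facts give the first claim. They also give $\mathbb E\hat q=\frac{K-p-2}{K-r-2}(q+\tau r/K)$, which implies the second.

The free part of the minimizer is $\hat x''=\tau\bar x''+S_{21}S_{11}^{-1}(x'-\tau\bar x')$. Condition on the first $r$ coordinates of all samples. Each entry of $\hat x''$ is then centered, with variance $\tau/K+|x'-\tau\bar x'|^2_{S_{11}^{-1}}$. Hence

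$$
\mathbb E|\hat x''|^2=\frac{p-r}{K-r-2}\Big(q+\tau\frac{K-2}K\Big)\le\theta(q+\tau).
$$

Since $\mathcal Q(\tau,\hat v)=q+|\hat x''|^2$, the third claim follows. ∎

**Theorem 15 (Finite batches).** For every $n\ge1$:

1. $\displaystyle\frac1n\sum_{k=1}^n\mathbb E\log\frac{\det\Omega_k}{\det\Omega^*}\le\frac\Delta n+\frac{2p^2}{K-p-2}.$

2. If the commands have a fixed distribution $\mathcal N(m,\Sigma)$ and $g$ lies in the range of $H$, then
$$
\frac1n\sum_{k=1}^n\mathbb E|b_k(g)|^2_{\Omega_k^{-1}}\le\kappa\Big(|g-m|^2_{\Sigma^{-1}}+\frac{\Delta_g}n+2\theta\Big).
$$

*Proof.* Condition on the batches preceding the one drawn from $P_k$. Then $P_k$ is Gaussian and admissible. Lemma 5 applies to $\hat{\mathcal Q}$, Lemma 6 applies unchanged, and $|\hat w|^2\le\mathcal Q_{P_k}(\tau,\hat v)$ by (2.3).

1. In the notation of the proof of Theorem 8, Lemma 14 gives

$$
\mathbb E\ell_{k+1}\le(1+\theta)\mathbb Eq_k,\qquad\mathbb Ee_{k+1}\le\mathbb Ee_k+\ell_i^*-(1-\theta)\mathbb Eq_k .
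$$

Summing over $k$ yields

$$
\frac1n\sum_{k=1}^n\mathbb E\frac{\ell_k}{\ell_i^*}\le\kappa\Big(1+\frac{e_0}{n\ell_i^*}\Big).
$$

Take logarithms, use Jensen's inequality, and sum over $i$ as in (4.6). The result is at most $p\log\kappa+\Delta/n$, and $\log\kappa\le2p/(K-p-2)$.

2. Let $q_k=|g-\bar y_k|^2_{Y_k^{-1}}$ and $e_k=\mathcal E_{P_k}(1,(a_g,0))$. The same argument gives

$$
\mathbb E|b_{k+1}(g)|^2_{\Omega_{k+1}^{-1}}\le(1+\theta)\mathbb Eq_k+\theta,\qquad \mathbb Ee_{k+1}\le\mathbb Ee_k+\theta+|g-m|^2_{\Sigma^{-1}}-(1-\theta)\mathbb Eq_k .
$$

Sum over $k$ and use $e_0=\Delta_g$. ∎

Thus $O(1+\Delta/\epsilon)$ iterations with batches of size $O(p^2/\epsilon)$ bring the expected gap of a randomly chosen iterate below $\epsilon\le1$. For a fixed batch size, the bound does not deteriorate however long training continues.

## 7 Related Work

### 7.1 Reward-Weighted Regression

With one fixed command, conditioning on success is a form of Reward-Weighted Regression. Štrupl et al. (2022a) proved that this method converges globally. Russo (2026) studied it as a policy improvement step, and Brun and Sun (2026) obtained rates for finite MDPs.

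Lefebvre (2022) identified the corresponding iteration in control as a majorization-minimization scheme for a risk-seeking objective. The appearance of $\log\det\Omega$ is therefore to be expected for a single command. These analyses use one fixed reward and do not cover the mixing of data from different commands.

### 7.2 UDRL

**Štrupl et al. (2025)** is the starting point of this article. It proves continuity at deterministic kernels for each finite iteration, and asymptotically under additional assumptions or regularization. It treats finite environments, exact conditional distributions and fixed commands. We take from it the recursion, the questions of convergence and stability, and the idea of working modulo irrelevant differences between policies.

**Brandfonbrener et al. (2022)** bound the error of one round of return conditioning in terms of the probability of a non-nominal transition and the coverage of the command. For Gaussian transitions that probability is one.

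**Eysenbach et al. (2022)** split relabeling into an improvement step and an averaging over commands, and show that the averaging can be harmful. Lemma 6 shows that in a linear system it leaves the feedback unchanged and cannot increase our measure of its distance from the optimum.

**Leibovich et al. (2023)** analyze iterated least-squares inversion of deterministic maps. For an invertible linear map they obtain exact inversion in one step. Their analysis has no environment noise and hence no feedback to learn.

### 7.3 Linear Control and the Origin of the Methods

Convergence of policy gradient methods has been studied for linear-quadratic control with full observation (Fazel et al., 2018) and partial observation (Fallah et al., 2025). Goel and Bartlett (2023) show that transformers can approximate Kalman filters, and Zhang et al. (2024) test Decision Transformers on partially observed control tasks. We know of no earlier convergence theorem for relabeling with several commands in stochastic linear systems.

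Several ingredients of our proofs are classical. Feedback on disturbances is a standard parameterization (Goulart et al., 2006). Minimizing jointly over actions and noise is the device of risk-sensitive certainty equivalence (Whittle, 1981). The telescoping in Theorem 8 follows the pattern used for proximal point and alternating minimization methods (Güler, 1991; Csiszár and Tusnády, 1984). Posterior sampling is known to double the mean squared error in estimation (see Blau and Michaeli, 2018).

## 8 Conclusion

Near-determinism is not necessary for hindsight relabeling to work. In linear systems with full context, the recursion learns the optimal feedback at every noise level and for every choice of commands. In the plain recursion, the cost of training on many commands is confined to shrinkage of the command and residual exploration. Together these at most double the limiting error.

The results have three limits. They use linear dynamics and affine fitting, which is exact only in the Gaussian case, so they do not settle the questions on general finite environments left open by Štrupl et al. (2025). They describe the effect of the policy on the goal, and we do not prove that all its parameters converge. Finally, past actions cannot in general be dropped from the context, as Example 17 shows.

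## Appendix A. Examples

**Example 16 (The bound $\Delta/n$ is sharp up to a constant).** Let $N=1$, $o_0=w_0$ and $y=cw_0+a_0+w_1$. Run the plain recursion with the single command $0$, starting from $a_0\sim\mathcal N(0,Z_0)$. Let $x_n$ be the coefficient of $w_0$ in $y$ at iteration $n$. The regression gives

$$
x_{n+1}=\frac{x_n}{1+Z_n},\qquad Z_{n+1}=\frac{Z_n}{1+Z_n},
$$

so $x_n=c/(1+nZ_0)$. Here $\Omega^*=1$ and $\Delta=c^2/Z_0$. For a given $n$, choose $Z_0=1/n$. The gap at iteration $n$ is then $\log(1+\Delta/(4n))$, which is at least $\Delta/(5n)$ when $n\ge\Delta$.

**Example 17 (Past actions are needed in the context).** Consider the fully observed system with a fixed initial state and

$$
x_1=a_0+\xi_1,\qquad y=(x_1+\xi_2,\ a_1+\xi_3),
$$

where the $\xi_j$ are independent standard Gaussian variables. If $a_1$ responds to $\xi_1$ with coefficient $\lambda$, then $\det\Omega=2+\lambda^2$. The optimum is $\lambda=0$.

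Take centered Gaussian commands and a policy given by

$$
\Sigma=\begin{pmatrix}67/8&17/2\\17/2&12\end{pmatrix},\qquad a_0\sim\mathcal N\Big(\frac{g_1}2+\frac{5g_2}{16},\frac{69}{64}\Big),\qquad a_1\sim\mathcal N\Big(\frac{x_1}4+\frac{3g_2}4,\frac34\Big).
$$

Direct calculation gives

$$
\operatorname{Var}a_0=7,\quad\operatorname{Cov}(a_0,y)=\Big(7,\frac{31}4\Big),\quad\operatorname{Cov}(y)=\begin{pmatrix}9&8\\8&12\end{pmatrix},\quad\operatorname{Var}x_1=\operatorname{Cov}(x_1,y_2)=8 .
$$

The regression of $a_0$ on $y$ therefore has coefficients $(1/2,5/16)$ and residual variance $69/64$.

Given $x_1$, the action $a_1$ has mean $x_1$ and variance $3$. Conditioning also on $y$ gives mean $x_1/4+3y_2/4$ and variance $3/4$.

The policy is thus a fixed point of the recursion whose context contains only states, and it has $\lambda=1/4\ne0$. If $a_0$ is added to the context, Theorem 8 shows that $\lambda\to0$ from the same initial policy.
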